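\documentclass{article}
\usepackage[top=2cm, bottom=2cm, left=3cm, right=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,cite}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newcommand{\e}{\mathrm{e}}
\newcommand{\I}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathrm{P}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\tr}{tr}

\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}
\theoremstyle{definition}
\newtheorem{ex}{Example}
\newtheorem{dfn}{Definition}
\newtheorem{rem}{Remark}

\title{Time-averaged codifference of symmetric infinitely divisible processes and their mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Codifference replaces covariance for heavy-tailed and other non-Gaussian data, and it often has to be estimated from a single trajectory. We study this estimation, at a fixed value of the scale parameter, for all stationary symmetric infinitely divisible sequences. We show that the time-averaged codifferences at all lags, zero included, are jointly asymptotically Gaussian at the rate $\sqrt n$ if and only if the difference of the two asymmetric codifferences is summable and the symmetric codifference is square summable. No moments, mixing or moving average structure are assumed. The main tool is a two-sided, dimension-free inequality for the fluctuations of the real part of the empirical characteristic function. When the codifferences tend to zero but the condition fails, we determine the order of the error at lag zero, identify its leading term and give a necessary and sufficient condition for a Gaussian limit. Finally, we extend the $\sqrt n$ criterion to randomly parametrised mixtures of such sequences.
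\end{abstract}

\section{Introduction to time-averaged dependence measures}

The covariance function does two jobs in time series analysis. It describes dependence, and it tells how accurate time averages are, its own estimator included. For linear processes with four moments, Hannan \cite{hannan} showed that square summability of the covariance is the exact condition for the central limit theorem for sample covariances. For non-linear functions of Gaussian sequences, summable powers of the covariance give Gaussian limits \cite{breuer}, while slow decay leads to other rates and laws \cite{dobrushin,taqqu}.

The codifference was designed to do the first job for stable processes \cite{samTaq}. For infinitely divisible processes it also detects mixing and ergodicity \cite{rz96,rz97}, so it can tell \emph{whether} time averages converge. Recently \'Sl\k{e}zak \cite{slezak} proposed to use it for general symmetric laws with a positive characteristic function, and singled out three variants: the classical $c_+$, its reflection $c_-$ and the symmetric $s$. He found the asymptotic distribution of their estimators for independent samples, and suggested that time averaging should have limitations similar to those of covariance analysis. This raises the question whether the codifference can do the second job too, and tell \emph{how fast} time averages converge.

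Earlier answers for non-Gaussian processes concern moving averages. Rosadi and Deistler \cite{rosadi} treated the sample codifference of stable ARMA models. Central limit theorems for functions of stable moving averages with coefficients $f_j$ hold under conditions of the type $\sum_j|f_j|^{\alpha/2}<\infty$ \cite{hsing,pt,pta}. For other L\'evy noises they hold under power bounds on the kernel and the L\'evy density \cite{bpt}. Slowly decaying power-law kernels give stable limits \cite{surgailis,mazur}. The hypotheses of these results are placed on a representation of the process, and many infinitely divisible processes, even mixing ones, have no representation of this kind \cite{rs}.

We answer the question for every stationary symmetric infinitely divisible sequence. The family of time-averaged codifferences obeys the usual central limit theorem exactly when
\begin{equation}\label{eq:S}
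\sum_{t\in\mathbb Z}\big(c_+(t)-c_-(t)\big)<\infty\qquad\text{and}\qquad\sum_{t\in\mathbb Z}s(t)^2<\infty
\end{equation}
(Theorem \ref{thm:short}; the terms of the first sum are non-negative). Otherwise the estimator at lag zero misses the rate $\sqrt n$ along every subsequence and for every centring. The classical codifference alone cannot decide this (Example \ref{ex:three}), so the additional variants are needed.

The harder half is necessity. A variance computation does not give it, because rare long bursts can make the standard deviation of a time average much larger than its typical error. We therefore estimate the \emph{truncated} variance from both sides, at every truncation level and every sample size (Theorem \ref{thm:size}). The same inequality lets us treat long memory, assuming only that the codifferences tend to zero. There we obtain the order of the error at lag zero, its leading term, and an exact criterion for a Gaussian limit (Theorem \ref{thm:long}). In Section \ref{s:mix} we pass to mixture models.

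We use several standard tools: chaos expansions \cite{ito,lp}, the cumulant formula of Leonov and Shiryaev \cite{ls}, and approximation by finitely dependent sequences \cite{bd}. The positivity of $c_+-c_-$ goes back to the work of Rosi\'nski and \.Zak on mixing \cite{rz96}. Our use of the third cumulant to detect normality has a precedent for Gaussian quadratic variations in \cite{nv}.

\section{Overview of the codifference for infinitely divisible laws}

In this section we recall the measures and their estimators. Then we express them through the L\'evy measure and isolate the part of the estimator which controls its error.

\begin{dfn}[The lcf and codifferences \cite{slezak}]
Fix $\theta\neq0$. For a symmetric vector $[X,Y]$ with positive characteristic function put
\begin{gather*}
l(X)\coloneqq-\frac{2}{\theta^2}\ln\E[\cos\theta X],\qquad s(X,Y)\coloneqq\frac14\big(l(X+Y)-l(X-Y)\big),\\
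c_\pm(X,Y)\coloneqq\pm\frac12\big(l(X)+l(Y)-l(X\mp Y)\big).
\end{gather*}
The function $l$ is called the lcf. We have $s=(c_++c_-)/2$, and we also write $a\coloneqq(c_+-c_-)/2$. For a stationary sequence $s(t)\coloneqq s(X_0,X_t)$, and likewise for $c_\pm$ and $a$.
\end{dfn}

\begin{dfn}[Time averages]
Given a trajectory $X_1,\dots,X_n$ let
\[
\bar l_n=\bar l(X)\coloneqq-\frac2{\theta^2}\ln\Big(\frac1n\sum_{t=1}^n\cos\theta X_t\Big),
\]
with the value $\infty$ if the sum is not positive. For a lag $h\ge0$ apply the same formula to the $n-h$ observed values of $Y^{h,\pm}_t\coloneqq X_{t+h}\pm X_t$, and put
\[
\bar s_n(h)\coloneqq\tfrac14\big(\bar l(Y^{h,+})-\bar l(Y^{h,-})\big),\qquad
\bar c_{\pm,n}(h)\coloneqq\pm\big(\bar l(X)-\tfrac12\bar l(Y^{h,\mp})\big).
\]
Undefined differences may be given any value. Note that $\bar c_{+,n}(0)=\bar l_n$.
\end{dfn}

Replacing $X$ by $\theta X$, \emph{we take $\theta=1$ from now on}.

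\subsection{Two kinds of memory}

Let $(X_t)$ be a symmetric infinitely divisible vector or sequence. It is described by a covariance $R$ and a symmetric $\sigma$-finite L\'evy measure $\nu$ on non-zero paths $x=(x_t)$ \cite{maruyama}:
\begin{equation}\label{eq:LK}
-\ln\E\big[\e^{\I\sum\lambda_tX_t}\big]=\frac12\sum_{k,t}\lambda_k\lambda_tR_{kt}+\int\Big(1-\cos\sum_t\lambda_tx_t\Big)\nu(\mathrm dx).
\end{equation}
For stationary sequences $R$ and $\nu$ are shift invariant. We realise the process as
\[
X_t=G_t+\lim_{\epsilon\to0}\int_{|x_t|>\epsilon}x_t\,\eta(\mathrm dx),
\]
where $G$ is centred Gaussian with covariance $R$, $\eta$ is an independent Poisson process with intensity $\nu$, and the limit is in probability. We call the points of $\eta$ jumps.

Let $\mathcal G$ be a Gaussian Hilbert space which contains the $G_t$ and is independent of $\eta$, and let $\mathcal H\coloneqq\mathcal G\oplus L^2(\nu)$. We call $(0,g)$ \emph{even} if $g$ is an even function, and $(\gamma,g)$ \emph{odd} if $g$ is an odd function. Even and odd vectors are orthogonal. The basic examples are
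\[
u_t\coloneqq(0,\,1-\cos x_t),\qquad v_t\coloneqq(G_t,\,\sin x_t).
\]
We identify $(0,g)$ with $g$.

\begin{prp}[Codifferences as scalar products]\label{prp:gram}
We have
\[
a_{kt}\coloneqq a(X_k,X_t)=\langle u_k,u_t\rangle\ge0,\qquad s_{kt}\coloneqq s(X_k,X_t)=\langle v_k,v_t\rangle,\qquad l(X_t)=\|u_t\|^2+\|v_t\|^2.
\]
\end{prp}
\begin{proof}
Use \eqref{eq:LK} and the identity $1-\cos x-\cos y+\cos(x\mp y)=(1-\cos x)(1-\cos y)\pm\sin x\sin y$. They give $c_\pm(X_k,X_t)=\langle v_k,v_t\rangle\pm\langle u_k,u_t\rangle$. Finally, $l(X_t)=c_+(X_t,X_t)$.
\end{proof}

So $s$ measures a signed memory, as the covariance does, and $a$ measures a memory of amplitudes, which Gaussian processes do not have. By the addition formulas, the vectors which belong to $Y=Y^{h,\pm}$ satisfy
\begin{equation}\label{eq:add}
0\le u^Y_t\le2(u_t+u_{t+h}),\qquad v^Y_t=v_{t+h}\pm v_t+e_t,\qquad|e_t|\le u_t+u_{t+h},
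\end{equation}
where $e_t$ is an odd function in $L^2(\nu)$.

\subsection{Expanding the cosine}

Let $I_r$ be the multiple Wiener--It\^o integrals over $\mathcal H$, so that $I_1(\gamma,g)=\gamma+\int g\dd(\eta-\nu)$. We extend them linearly, and the scalar product bilinearly, to complex vectors. We need three known facts \cite{ito,lp}.
\begin{itemize}
\item[i)] Integrals of different orders are orthogonal, and $\E[I_r(f^{\otimes r})I_r(f'^{\otimes r})]=r!\langle f,f'\rangle^r$. If $f=(\gamma,g)$, where $g$ is bounded and vanishes outside a set of finite measure, then
\[
\mathcal E(f)\coloneqq\sum_{r\ge0}\frac{I_r(f^{\otimes r})}{r!}=\e^{\gamma-\E[\gamma^2]/2-\int g\dd\nu}\prod_{x\in\eta}\big(1+g(x)\big).
\]
The series defines $\mathcal E(f)\in L^2$ for every $f$, continuously in $f$.
\item[ii)] For real $f=(\gamma,g)$ with $g$ bounded, $I_1(f)^2=I_2(f^{\otimes2})+I_1(g^2)+\|f\|^2$.
\item[iii)] For a bounded measurable function $\Psi$ of finitely many coordinates, projection on the first Poisson chaos gives
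\begin{equation}\label{eq:bessel}
\int\big(\E[\Psi(X+x)]-\E[\Psi(X)]\big)^2\nu(\mathrm dx)\le\var\Psi(X).
\end{equation}
\end{itemize}
For real even $u$ and real odd $v$ put $\mathcal C(u,v)\coloneqq\operatorname{re}\mathcal E(-u+\I v)$. By i) its mean is 1 and
\begin{equation}\label{eq:cov}
\cov\big(\mathcal C(u,v),\mathcal C(u',v')\big)=\e^{\langle u,u'\rangle}\cosh\langle v,v'\rangle-1.
\end{equation}

Throughout, $\varphi_t\coloneqq\E[\cos X_t]$, and $\varphi>0$ is a lower bound for all $\varphi_t$. In the stationary case $\varphi$ is their common value. Outside the examples, $c$ and $C$ denote positive constants which depend only on $\varphi$.

\begin{prp}[Leading term of the cosine]\label{prp:exp}
Let $U_t\coloneqq I_1(v_t)$, $J_t\coloneqq\int(1-\cos x_t)^2\eta(\mathrm dx)$ and
\begin{equation}\label{eq:w}
w_t\coloneqq I_1(u_t)+\tfrac12I_2(v_t^{\otimes2})=\tfrac12\big(U_t^2+J_t-l(X_t)\big).
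\end{equation}
Then $\cos X_t=\varphi_t\,\mathcal C(u_t,v_t)=\varphi_t(1-w_t+\rho_t)$, where $w_t$ and $\rho_t$ are centred and
\[
\E[w_kw_t]=a_{kt}+\tfrac12s_{kt}^2,\qquad\E[w_k\rho_t]=0,\qquad0\le\E[\rho_k\rho_t]\le C(a_{kt}+s_{kt}^2)^2.
\]
\end{prp}
\begin{proof}
The equality in \eqref{eq:w} follows from ii) and $2(1-\cos x)=\sin^2x+(1-\cos x)^2$. Applying i) to the jumps with $|x_t|>\epsilon$ and letting $\epsilon\to0$, we get $\e^{\I X_t}=\varphi_t\mathcal E(-u_t+\I v_t)$. Thus $\rho_t$ consists of $\frac12I_2(u_t^{\otimes2})$ and of integrals of order at least 3, all orthogonal to $w_k$. By \eqref{eq:cov},
\[
\E[\rho_k\rho_t]=\e^{a_{kt}}\cosh s_{kt}-1-a_{kt}-\tfrac12s_{kt}^2.
\]
It remains to note that $0\le a_{kt}\le-2\ln\varphi$ and $|s_{kt}|\le-2\ln\varphi$.
\end{proof}

Now fix $n$ and put
\[
F\coloneqq\sum_{t=1}^n\cos X_t,\qquad W\coloneqq\sum_{t=1}^nw_t,\qquad H(x)\coloneqq\sum_{t=1}^n(1-\cos x_t),\qquad\sin x\coloneqq(\sin x_t)_{t=1}^n.
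\]
The number $H(x)$ measures how much of the sample the jump $x$ disturbs. We have $\int H\dd\nu<\infty$ and $|\sin x|^2\le2H(x)$. For matrices and tensors $\|\cdot\|$ is the Hilbert--Schmidt norm, and $\|\cdot\|_{\op}$ is the operator norm.

\begin{dfn}[Error profile]\label{dfn:V}
For $0<b\le\infty$ let $\Sigma_b\coloneqq(R_{kt})_{k,t\le n}+\int_{H\le b}(\sin x)^{\otimes2}\,\nu(\mathrm dx)$ and
\[
V(b)\coloneqq\int\min\{H,b\}^2\dd\nu+\tfrac12\|\Sigma_b\|^2,\qquad
\sigma_b^2\coloneqq\int_{H\le b}H^2\dd\nu+\tfrac12\|\Sigma_b\|^2.
\]
We add the index $n$ to these quantities when the sample size varies.
\end{dfn}

Note that $\Sigma_\infty=(s_{kt})$ and $\|H\|^2=\sum_{k,t}a_{kt}$. The matrices $\Sigma_b$ increase with $b$ in the positive semidefinite order, and for $\beta\le b$
\begin{equation}\label{eq:incr}
\|\Sigma_b-\Sigma_\beta\|\le2\int_{\beta<H\le b}H\dd\nu.
\end{equation}
By the triangle inequality, if $\nu(H>\beta)\le1$, then
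\begin{equation}\label{eq:close}
\text{any two of }\ \sigma_\beta,\ \sigma_b,\ \sqrt{V(\beta)},\ \sqrt{V(b)}\ \text{ differ by at most }\ 3b\sqrt{\nu(H>\beta)}.
\end{equation}

Let $X^b$ be the vector obtained by deleting the jumps with $H>b$. The superscript $b$ marks all quantities computed from it. The event $\Omega_b$ that there is no such jump is independent of $X^b$ and $W^b$, and it has probability $\e^{-\nu(H>b)}$. On this event $X=X^b$, $U=U^b$ and $J=J^b$. As $\varphi^b_t\ge\varphi$, Prop.~\ref{prp:exp} applied to $X^b$ yields
\begin{equation}\label{eq:second}
\var W^b=\sigma_b^2,\qquad\varphi^2\sigma_b^2\le\var F^b\le C\sigma_b^2,\qquad\cov(F^b,W^b)\le-\varphi\sigma_b^2.
\end{equation}
We also need the higher cumulants $\kappa_r$ of $W^b$. They are calculated in Appendix \ref{app:cum}.

\begin{prp}[Cumulants of the leading term]\label{prp:cum}
For $0<b<\infty$ and $r\ge3$,
\[
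\kappa_3(W^b)\ge\int_{H\le b}H^3\dd\nu+\tr\Sigma_b^3,\qquad
|\kappa_r(W^b)|\le C_r\big(b+\|\Sigma_b\|_{\op}\big)(b+\sigma_b)^{r-1},
\]
where $C_r$ depends only on $r$. In particular $\|W^b\|_{L^4}\le C(b+\sigma_b)$.
\end{prp}

\section{Size of the estimation error}

We measure the fluctuations of $F$ by the truncated variance
\[
D(b)\coloneqq\inf_{z\in\mathbb R}\E\big[\min\{(F-z)^2,b^2\}\big].
\]
The ratio $D(b)/b^2$ is small exactly when $F$ is concentrated, with high probability, in an interval much shorter than $b$. The next result needs no stationarity, and its constants do not depend on the dimension.

\begin{thm}[Two-sided bound for the error]\label{thm:size}
For every $\varphi\in(0,1]$ there are $c_0,C_0>0$ with the following property. If $[X_1,\dots,X_n]$ is any symmetric infinitely divisible vector with $\E[\cos X_t]\ge\varphi$ for all $t$, then for every $0<b<\infty$
\[
c_0\min\{V(b),b^2\}\le D(b)\le C_0\min\{V(b),b^2\}.
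\]
\end{thm}
\begin{proof}
Clearly $D(b)\le b^2$. Taking $z=\E[F^b]$ and using \eqref{eq:second} we also get
\[
D(b)\le b^2\nu(H>b)+\var F^b\le CV(b).
\]

For the lower bound take any $\delta>\sqrt{D(b)}$. Choose $z$ such that the function
\[
\Psi(y)\coloneqq\min\Big\{\Big|\sum_t\cos y_t-z\Big|,\,b\Big\}
\]
satisfies $\E[\Psi(X)^2]\le\delta^2$. Put $\beta\coloneqq K\delta$, where $K\ge8/\varphi$ will be chosen depending only on $\varphi$. It is enough to show that $\min\{V(b),b^2\}\le4\beta^2$. We may therefore assume $\beta<b$.

\emph{Large jumps.} Fix a path $x$ with $H(x)>0$. Adding it with both signs cancels the sine terms:
\[
\sum_t\big(2\cos X_t-\cos(X_t+x_t)-\cos(X_t-x_t)\big)=2T,\qquad T\coloneqq\sum_t(1-\cos x_t)\cos X_t.
\]
Here $|T|\le H(x)$, and positivity of the characteristic function gives $\E[T]\ge\varphi H(x)$. The function $\min\{|\cdot|,b\}$ is subadditive, so
\[
\frac{|T|}{H(x)}\min\{H(x),b\}\le\min\{2|T|,b\}\le2\Psi(X)+\Psi(X+x)+\Psi(X-x).
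\]
The last two terms have the same mean, because $\Psi$ is even and $X$ is symmetric. Put $\Delta(x)\coloneqq\E[\Psi(X+x)]-\E[\Psi(X)]$. Taking expectations and using $\E[\Psi(X)]\le\delta$ we obtain
\[
\varphi\min\{H(x),b\}\le4\delta+2\Delta(x).
\]
On $\{H>\beta\}$ the term $4\delta$ is at most half of the left side, so there $\Delta\ge\frac\varphi4\min\{H,b\}$. Now \eqref{eq:bessel} gives
\begin{equation}\label{eq:large}
\int_{H>\beta}\min\{H,b\}^2\dd\nu\le\frac{16\delta^2}{\varphi^2}\le\frac{\beta^2}4,
\qquad\text{hence}\qquad\nu(H>\beta)\le\frac14.
\end{equation}

\emph{Small jumps and the Gaussian part.} We claim that $\sigma_\beta<\beta$ if $K$ is large. Suppose that $\sigma_\beta\ge\beta$. The event $\Omega_\beta$ has probability at least $1/2$ and is independent of $X^\beta$, so $\E[\Psi(X^\beta)^2]\le2\delta^2$. Since $\sqrt K\delta<b$, the event $A\coloneqq\{|F^\beta-z|>\sqrt K\delta\}$ has probability at most $2/K\le1/4$.

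By Chebyshev's inequality the complement of $A$ meets the event that $F^\beta$ is within two standard deviations of its mean. Also $\sqrt K\delta\le K^{-1/2}\sigma_\beta$. Together with \eqref{eq:second} this gives $\|F^\beta-z\|_{L^2}\le C\sigma_\beta$. By Prop.~\ref{prp:cum}, $\|W^\beta\|_{L^4}\le C\sigma_\beta$. As $W^\beta$ is centred, \eqref{eq:second} and H\"older's inequality show that
\begin{align*}
\varphi\sigma_\beta^2\le\E\big[|F^\beta-z|\,|W^\beta|\big]
&\le\sqrt K\delta\,\sigma_\beta+\|F^\beta-z\|_{L^2}\|W^\beta\|_{L^4}\pr(A)^{1/4}\\
&\le\big(K^{-1/2}+CK^{-1/4}\big)\sigma_\beta^2.
\end{align*}
The constant $C$ does not depend on $K$. For large $K$ this is a contradiction, which proves the claim.

\emph{Adding the parts.} The claim and \eqref{eq:large} give $\int\min\{H,b\}^2\dd\nu\le\frac54\beta^2$. By \eqref{eq:incr} and \eqref{eq:large},
\[
\|\Sigma_b\|\le\sqrt2\,\sigma_\beta+\frac2\beta\int_{\beta<H\le b}H^2\dd\nu\le2\beta.
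\]
Therefore $V(b)\le4\beta^2$.
\end{proof}

Theorem \ref{thm:size} concerns the sum which defines the estimator at lag zero. The other sums which enter the codifference never fluctuate on a larger scale.

\begin{prp}[Lag zero is the hardest]\label{prp:lag}
In the setting of Theorem \ref{thm:size} let $0\le h<n$, and let $D^Y$ be the truncated variance of $\sum_{t\le n-h}\cos Y_t$ for $Y=Y^{h,\pm}$. Then $D^Y(b)\le CD(b)$ for all $b>0$.
\end{prp}
\begin{proof}
Compute $Y$ from $X^b$, so that all vectors in \eqref{eq:add} are restricted to $\{H\le b\}$. We have $l(Y_t)\le-8\ln\varphi$ and $\sum_tu^Y_t\le4H$. The Gram matrix of vectors $f_t$ has the same Hilbert--Schmidt norm as the positive operator $\sum_tf_t^{\otimes2}$. In the operator order,
\[
(v^Y_t)^{\otimes2}\le3\big(v_{t+h}^{\otimes2}+v_t^{\otimes2}+e_t^{\otimes2}\big).
\]
The Gram matrix of the $e_t$ has entries bounded by $C$, and their absolute values add up to at most $4\int_{H\le b}H^2\dd\nu$. Hence the Gram matrix of the $v^Y_t$ has norm at most $C\sigma_b$. By Prop.~\ref{prp:exp} the sum computed from $X^b$ has variance at most $C\sigma_b^2$. On $\Omega_b$ it equals the original sum, so $D^Y(b)\le C\min\{V(b),b^2\}$. Now apply Theorem \ref{thm:size}.
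\end{proof}

\section{Estimation for stationary processes}

In this section $(X_t)_{t\in\mathbb Z}$ is stationary, symmetric and infinitely divisible, and $l\coloneqq l(X_0)$.

\subsection{Short memory}

\begin{thm}[Exact condition for the rate $\sqrt n$]\label{thm:short}
For a stationary symmetric infinitely divisible sequence the following are equivalent.
\begin{itemize}
\item[a)] Condition \eqref{eq:S} holds, that is, $\sum_ta(t)<\infty$ and $\sum_ts(t)^2<\infty$.
\item[b)] Every finite family of the variables
\[
\sqrt n(\bar l_n-l),\qquad\sqrt n\big(\bar s_n(h)-s(h)\big),\qquad\sqrt n\big(\bar c_{\pm,n}(h)-c_\pm(h)\big),\qquad h\ge0,
\]
converges in distribution to a centred Gaussian vector.
\item[c)] There are constants $z_n$ such that
$\displaystyle\lim_{M\to\infty}\liminf_{n\to\infty}\pr\big(\sqrt n\,|\bar l_n-z_n|>M\big)=0$.
\end{itemize}
In this case, for $Y,Z$ among the processes $X$ and $Y^{h,\pm}$, the asymptotic covariance of $\sqrt n\,\bar l(Y)$ and $\sqrt n\,\bar l(Z)$ is the absolutely convergent series
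\begin{equation}\label{eq:bartlett}
2\sum_{t\in\mathbb Z}\Big(\e^{c_+(Y_0,Z_t)}+\e^{-c_-(Y_0,Z_t)}-2\Big).
\end{equation}
\end{thm}
\begin{proof}
Obviously b) implies c).

\emph{c) implies a).} We have $\bar l_n\ge0$, and $y\mapsto\e^{-y/2}$ is a contraction on $[0,\infty)$. So $\sqrt n|\bar l_n-z_n|\le M$ implies $|F_n-z_n'|\le M\sqrt n$, where $z'_n\coloneqq n\e^{-\max\{z_n,0\}/2}\in[0,n]$. Denote the probability in c) by $q_n(M)$. Then
\begin{equation}\label{eq:fromc}
\var F_n\le M^2n+4n^2q_n(M),\qquad D_n(b)\le M^2n+b^2q_n(M).
\end{equation}
The first bound and \eqref{eq:second} with $b=\infty$ give $\liminf_n\|H_n\|/n=0$. By stationarity the sequence $\|H_n\|$ is subadditive, so in fact $\|H_n\|=o(n)$.

Fix $M$ with $\liminf_nq_n(M)<c_0/2$, then $M'$ with $M^2<c_0M'^2/2$, and put $b=M'\sqrt n$. By \eqref{eq:fromc} there is a subsequence along which $D_n(b)<c_0b^2$. Along it Theorem \ref{thm:size} gives $V_n(b)<b^2$. In particular $\nu(H_n>b)\le1$, and by the Cauchy--Schwarz inequality
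\[
\mu_n\coloneqq\int_{H_n>b}H_n\dd\nu\le\|H_n\|=o(n).
\]
For a fixed $L$ split the integrals $a(t-k)=\int u_ku_t\dd\nu$ according to whether $H_n\le b$. As $0\le u_k\le2$,
\[
\sum_{\substack{1\le k,t\le n\\|k-t|\le L}}a(t-k)\le\int_{H_n\le b}H_n^2\dd\nu+2(2L+1)\mu_n\le M'^2n+o(n).
\]
Divide by $n$, let $n\to\infty$ and then $L\to\infty$. This gives $\sum_ta(t)\le M'^2$. Consequently $\|H_n\|\le b$ and $\mu_n\le b$. By \eqref{eq:incr}, along the subsequence $\|\Sigma_{n,\infty}\|\le\sqrt2b+2b\le4b$, which means that
\[
\sum_{|t|<n}\Big(1-\frac{|t|}n\Big)s(t)^2\le16M'^2.
\]
Hence $\sum_ts(t)^2<\infty$.

\emph{a) implies b).} First we show that a) provides an independent noise which drives the cosines. Let $H_\infty\coloneqq\sum_{t\in\mathbb Z}u_t$. For every $k$ we have $\int u_kH_\infty\dd\nu=\sum_ta(t)<\infty$, so $H_\infty<\infty$ $\nu$-almost everywhere. Jumps with $H_\infty=0$ have all coordinates in $2\pi\mathbb Z$. They affect neither the measures nor the estimators, and we discard them. For the other paths let $\tau(x)$ be the first $t$ at which $u_t(x)$ is maximal. The sets $E_j\coloneqq\{\tau=j\}$ are disjoint and symmetric, and they are shifts of one another.

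By Prop.~\ref{prp:gram}, $s$ is the sum of the covariance of $G$ and another positive semidefinite sequence. As $s\in\ell^2$, its spectral measure is absolutely continuous, and then so is that of $G$. We may thus assume that $G$ is a two-sided moving average of iid standard Gaussian variables $\zeta_j$, and that these span $\mathcal G$. The pairs $(\zeta_j,\eta|_{E_j})$ are independent and, up to the shift, identically distributed.

The odd vectors now form the orthogonal sum of the spaces $\mathcal K_j\coloneqq\mathbb R\zeta_j\oplus L^2_{\mathrm{odd}}(E_j)$, and the shift maps $\mathcal K_j$ onto $\mathcal K_{j+1}$. So an odd vector $f$ is a square summable sequence in $\mathcal K_0$. Let $\widehat f$ be its Fourier series and $f_t$ its shift by $t$. The numbers $\langle f_0,g_t\rangle$ are the Fourier coefficients of the pointwise Hermitian product of $\widehat f$ and $\widehat g$. By Parseval's identity
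\begin{equation}\label{eq:L4}
\sum_t\langle f_0,f_t\rangle^2=\|\widehat f\|_{L^4}^4,\qquad
\sum_t\langle f_0,g_t\rangle^2\le\|\widehat f\|_{L^4}^2\|\widehat g\|_{L^4}^2.
\end{equation}
Thus $\widehat{v_0}\in L^4$. By \eqref{eq:add} the sequence $\langle e_0,e_t\rangle$ is absolutely summable, so $\widehat{e_0}\in L^4$. It follows that the Fourier series of $v^Y_0$ is in $L^4$ for each process $Y$ under consideration.

For $m\ge1$ put $u^{Y,m}_0\coloneqq u^Y_0\mathbf 1_{|\tau|\le m}$. Define $v^{Y,m}_0$ by multiplying the $\mathcal K_j$ component of $v^Y_0$ by $\max\{1-|j|/m,0\}$. Using the shifts of these vectors let
\[
\xi^{Y,m}_t\coloneqq\mathcal C\big(u^{Y,m}_t,v^{Y,m}_t\big),\qquad
\xi^{Y,\infty}_t\coloneqq\mathcal C\big(u^Y_t,v^Y_t\big)=\frac{\cos Y_t}{\E[\cos Y_t]}.
\]
For finite $m$ the variable $\xi^{Y,m}_t$ depends only on the pairs $(\zeta_j,\eta|_{E_j})$ with $|j-t|\le m$. Any finite family of these sequences is stationary, $2m$-dependent and square integrable, so it obeys the central limit theorem \cite[Theorem 6.4.2]{bd}.

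Now let $m,m'\to\infty$, allowing the value $\infty$ for the unmodified vectors. By \eqref{eq:add} and dominated convergence the sequence $\langle u^{Y,m}_0,u^{Z,m'}_t\rangle$ tends in $\ell^1$ to $a(Y_0,Z_t)$. Fej\'er means converge in $L^4$, so by \eqref{eq:L4} the sequence $\langle v^{Y,m}_0,v^{Z,m'}_t\rangle$ tends in $\ell^2$ to $s(Y_0,Z_t)$. The map $(p,q)\mapsto(\e^{p_t}\cosh q_t-1)_t$ is continuous from $\ell^1\times\ell^2$ to $\ell^1$. By \eqref{eq:cov},
\[
\cov\big(\xi^{Y,m}_0,\xi^{Z,m'}_t\big)\longrightarrow\e^{a(Y_0,Z_t)}\cosh s(Y_0,Z_t)-1\qquad\text{in }\ell^1.
\]
In particular the covariance function of $\xi^{Y,\infty}-\xi^{Y,m}$ tends to zero in $\ell^1$, and therefore
\[
\sup_n\frac1n\var\sum_{t=1}^n\big(\xi^{Y,\infty}_t-\xi^{Y,m}_t\big)\xrightarrow{m\to\infty}0.
\]
So the joint central limit theorem passes to $m=\infty$ \cite[Proposition 6.3.9]{bd}. Finally, $\bar l(Y)-l(Y_0)$ is $-2$ times the logarithm of the sample mean of $\xi^{Y,\infty}$. The delta method gives b), and it gives \eqref{eq:bartlett} because $2\e^a\cosh s=\e^{c_+}+\e^{-c_-}$.
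\end{proof}

\begin{rem}[Relation to covariance analysis]
For Gaussian sequences $a=0$ and $s$ is the covariance, so \eqref{eq:S} becomes the familiar condition of \cite{hannan,breuer}. In general there is exactly one further obstacle, the amplitude memory $a$, and it enters with the first power. Formula \eqref{eq:bartlett} plays the role of Bartlett's formula. Its term $t=0$ is the covariance found for independent samples in \cite{slezak}.
\end{rem}

\begin{ex}[Stable processes]
For a stationary symmetric $\alpha$-stable sequence with $0<\alpha<2$, condition \eqref{eq:S} is equivalent to $\sum_t|c_+(t)|<\infty$. To see this, note that
\[
|\sin y|\le C\int_1^\infty(1-\cos\lambda y)\lambda^{-2}\dd\lambda,
\]
because the integral is positive for $y\neq0$, behaves like $\pi|y|/2$ at zero and tends to 1 at infinity. Stability gives $\|H_n(\lambda\,\cdot)\|=\lambda^{\alpha/2}\|H_n\|$. By Minkowski's inequality
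\[
\sum_{k,t\le n}|s(t-k)|\le\Big\|\sum_{t\le n}|\sin x_t|\Big\|^2\le C_\alpha\|H_n\|^2.
\]
So summability of $a$ implies absolute summability of $s$ and of $c_+=s+a$. Conversely, $\|H_n\|^2\le\sum_{k,t\le n}c_+(t-k)$ because $s$ is positive semidefinite, so absolute summability of $c_+$ implies summability of $a$.

For a moving average of iid stable variables with coefficients $f_j$, the quantity $a(t)$ is comparable to $\sum_j\min\{|f_j|,|f_{j+t}|\}^\alpha$. Indeed, $2+2y^\alpha-(1+y)^\alpha-(1-y)^\alpha$ is comparable to $y^\alpha$ on $[0,1]$. The exact condition is therefore
\[
\sum_{i,j}\min\{|f_i|,|f_j|\}^\alpha<\infty.
\]
Divergence of this sum appears in \cite{makogin} as a sufficient condition for long range dependence of excursions. For $f_j=j^{-2/\alpha}(\ln j)^{-q/\alpha}$, $j\ge2$, our condition holds exactly when $q>1$, whereas $\sum_j|f_j|^{\alpha/2}<\infty$ requires $q>2$.
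\end{ex}

\subsection{Long memory}

Suppose that \eqref{eq:S} fails and that $n(\bar l_n-z_n)/b_n$ is bounded in probability. Then Theorem \ref{thm:short} forces $b_n/\sqrt n\to\infty$. So the assumption on $b_n$ in the next result loses nothing. The assumption on $c_\pm$ holds for every mixing process.

\begin{thm}[The estimator under long memory]\label{thm:long}
Let $X$ be a stationary symmetric infinitely divisible sequence with $c_+(t)\to0$ and $c_-(t)\to0$ as $t\to\infty$. Let $b_n/\sqrt n\to\infty$.
\begin{itemize}
\item[a)] The sequence $n(\bar l_n-z_n)/b_n$ is bounded in probability for some constants $z_n$ if and only if
\begin{equation}\label{eq:adm}
\lim_{M\to\infty}\limsup_{n\to\infty}\frac{V_n(Mb_n)}{(Mb_n)^2}=0.
\end{equation}
\item[b)] If \eqref{eq:adm} holds, there are constants $d_n$ such that
\begin{equation}\label{eq:red}
\bar l_n=\frac1n\sum_{t=1}^n\big(U_t^2+J_t\big)+d_n+o_{\pr}\Big(\frac{b_n}n\Big).
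\end{equation}
If in addition $\int_{H_n>b_n}H_n\dd\nu=\mathcal O(b_n)$, one can take $d_n=0$.
\item[c)] We have $n(\bar l_n-z_n)/b_n\xrightarrow{d}\mathcal N(0,4)$ for some constants $z_n$ if and only if
\begin{equation}\label{eq:normal}
\frac{V_n(b_n)}{b_n^2}\to1,\qquad\frac{\|\Sigma_{n,b_n}\|_{\op}}{b_n}\to0,\qquad\nu(H_n>\epsilon b_n)\to0\ \text{ for every }\epsilon>0.
\end{equation}
\end{itemize}
\end{thm}
\begin{proof}
We mostly omit the index $n$. Since $a(t),s(t)\to0$, formula \eqref{eq:cov} shows that $F/n\to\varphi$ in $L^2$. So whenever $m_n/n\to\varphi$, the mean value theorem gives
\begin{equation}\label{eq:delta}
\bar l_n+2\ln\frac{m_n}n=-\Big(\frac2\varphi+o_{\pr}(1)\Big)\frac{F-m_n}n.
\end{equation}

\emph{Point a).} Let $m_n$ be a median of $F$. Then $-2\ln(m_n/n)$ is a median of $\bar l_n$ for large $n$. If some centring makes a sequence bounded in probability, so does centring at medians. By \eqref{eq:delta} the property in a) therefore means that $(F-m_n)/b_n$ is bounded in probability. By the definition of $D$ and Markov's inequality this is equivalent to $\lim_M\limsup_nD(Mb_n)/(Mb_n)^2=0$. Theorem \ref{thm:size} turns this into \eqref{eq:adm}.

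\emph{Point b).} Fix a large $M$ and put $\beta=Mb_n$. For large $n$ we have $V(\beta)\le\beta^2$, so $\sigma_\beta\le Mb_n$ and $\nu(H>\beta)\le1$. Let $\epsilon_t\coloneqq\int_{H>\beta}u_t\dd\nu$. Then
\[
\varphi^\beta_t=\varphi\e^{\epsilon_t},\qquad0\le\varphi^\beta_t-\varphi\le\epsilon_t,\qquad
a^\beta_{kt}\le a(t-k),\qquad|s^\beta_{kt}|\le|s(t-k)|+2\sqrt{\epsilon_k\epsilon_t}.
\]
Given $\delta>0$ choose $L$ such that $a(t)\le\delta^2/2$ and $|s(t)|\le\delta$ for $|t|>L$. The set $B\coloneqq\{1\le t\le n:\epsilon_t>\delta\}$ satisfies, by the Cauchy--Schwarz inequality,
\[
\delta^2|B|^2\le\Big\|\sum_{t\in B}u_t\Big\|^2\le(2L+1)\,l\,|B|+\frac{\delta^2}2|B|^2.
\]
Hence $|B|\le2(2L+1)l/\delta^2$, a bound free of $n$ and $M$. By Prop.~\ref{prp:exp},
\begin{equation}\label{eq:rest}
F^\beta-\E[F^\beta]+\varphi W^\beta=-\sum_t(\varphi^\beta_t-\varphi)w^\beta_t+\sum_t\varphi^\beta_t\rho^\beta_t.
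\end{equation}
The covariances of the $w^\beta_t$ are non-negative, so the first sum has $L^2$ norm at most $\delta\sigma_\beta+C|B|$. For all but $\mathcal O(n)$ pairs $(k,t)$ we have $k,t\notin B$ and $|k-t|>L$, and for these $a^\beta_{kt}+(s^\beta_{kt})^2\le10\delta^2$. So the second sum has variance at most $C\delta^2\sigma_\beta^2+\mathcal O(n)$. As $n=o(b_n^2)$ and $\delta$ is arbitrary, \eqref{eq:rest} is $o(b_n)$ in $L^2$.

This holds for every large $M$, hence also for some sequence $M_n\to\infty$. For that sequence $\pr(\Omega_\beta)\to1$ by \eqref{eq:adm}. On $\Omega_\beta$ we have $F=F^\beta$ and, by \eqref{eq:w}, $W=W^\beta-\sum_t\epsilon_t$. Thus
\begin{equation}\label{eq:FW}
F=n\varphi-\varphi W+\varphi\sum_t(\e^{\epsilon_t}-1-\epsilon_t)+o_{\pr}(b_n).
\end{equation}
The sum here is deterministic, and $2W=\sum_t(U_t^2+J_t)-nl$. Formula \eqref{eq:delta} with the medians now gives \eqref{eq:red}.

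Under the additional assumption $\sum_t\epsilon_t=\mathcal O(b_n)$, uniformly in $M\ge1$. The sum in \eqref{eq:FW} is at most $C|B|+C\delta\sum_t\epsilon_t$, so it is $o(b_n)$. The identity $W=W^\beta-\sum_t\epsilon_t$ on $\Omega_\beta$, used with fixed large $M$, shows that $W/b_n$ is bounded in probability. Then \eqref{eq:delta} with $m_n=n\varphi$ gives \eqref{eq:red} with $d_n=0$.

\emph{Point c), sufficiency.} By \eqref{eq:close}, conditions \eqref{eq:normal} imply $V(Mb_n)/b_n^2\to1$ for each $M\ge1$, so \eqref{eq:adm} holds. Choose $\beta=o(b_n)$ such that $\nu(H>\beta)\to0$. Then $\sigma_\beta/b_n\to1$ by \eqref{eq:close}, and $\|\Sigma_\beta\|_{\op}=o(b_n)$. By Prop.~\ref{prp:cum} all cumulants of $W^\beta/b_n$ of order at least 3 tend to zero. Hence $W^\beta/b_n\xrightarrow{d}\mathcal N(0,1)$. With probability tending to 1 the variables $W$ and $W^\beta$ differ by a constant, and we conclude by b).

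\emph{Point c), necessity.} By a) and b) there are constants $y_n$ such that $Z_n\coloneqq W/b_n-y_n$ converges to $\mathcal N(0,1)$. Put $\beta=Mb_n$. By \eqref{eq:adm} there are numbers $\pi_M\to0$ such that $\pr(\Omega_\beta)\ge1-\pi_M$ for large $n$. Fix $M$ so large that $\pi_M\le1/2$ and eventually $\sigma_\beta\le\beta$.

The laws of $Z_n$ conditioned on $\Omega_\beta$ are tight, and they are shifts of the laws of $W^\beta/b_n$. The latter have bounded fourth moments by Prop.~\ref{prp:cum}. So the shifts are bounded, and the first three moments converge along any weakly convergent subsequence. Each limit law has a density $g\le1/(1-\pi_M)$ with respect to $\mathcal N(0,1)$, whence $\int(g-1)^2\dd\mathcal N(0,1)\le2\pi_M$. Its first three moments are therefore within $C\sqrt{\pi_M}$ of the Gaussian ones. By Prop.~\ref{prp:cum},
\[
\limsup_n\Big|\frac{\sigma^2_{Mb_n}}{b_n^2}-1\Big|\le C\sqrt{\pi_M},\qquad
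\limsup_n\frac1{b_n^3}\Big(\int_{H\le Mb_n}H^3\dd\nu+\tr\Sigma_{Mb_n}^3\Big)\le C\sqrt{\pi_M}.
\]
In the second inequality the left side is non-decreasing in $M$ and the right side tends to zero. So the left side vanishes for every $M$. This gives $\|\Sigma_{b_n}\|_{\op}=o(b_n)$ and $\nu(\epsilon b_n<H\le Mb_n)\to0$. Together with \eqref{eq:adm}, the latter yields $\nu(H>\epsilon b_n)\to0$. Finally $\sqrt{V(b_n)}=\sigma_{Mb_n}+o(b_n)$ by \eqref{eq:close}, and the first inequality with $M\to\infty$ shows that $V(b_n)/b_n^2\to1$.
\end{proof}

\begin{rem}[Meaning of the leading term]
The process $U$ has all moments, and its covariance function is exactly the symmetric codifference of $X$. So under long memory the estimator behaves like the sample variance of $U$ plus the sample mean of the shot noise $J$. If $X$ is mixing, so are the processes $Y^{h,\pm}$. By Prop.~\ref{prp:lag} and Theorem \ref{thm:size}, the expansion \eqref{eq:red} then holds for each of them, with its own $U$, $J$ and $d_n$, at the same scale $b_n$. Linear combinations give the expansions of $\bar s_n(h)$ and $\bar c_{\pm,n}(h)$. Leading terms may cancel in these combinations, which is why our lower bounds are stated for lag zero.
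\end{rem}

\begin{ex}[One classical codifference, three rates]\label{ex:three}
Let $p_t=(1+|t|)^{-\gamma}$ with $1/2<\gamma<1$. Consider processes with no Gaussian part and with jumps $x=\pm\frac\pi2\mathbf 1_A$, $A\subset\mathbb Z$, such that $\nu(\{0,t\}\subset A)=p_t$. For them $a(t)=s(t)=p_t$, $c_+(t)=2p_t$ and $H_n=|A\cap[1,n]|$. Moreover $\|\Sigma_{n,\infty}\|=\mathcal O(\sqrt n)$, so $W=I_1(H_n)+\mathcal O_{\pr}(\sqrt n)$.

First let the sets $A$ be intervals, each interval of length $L$ having intensity $m_L=p_{L-1}-2p_L+p_{L+1}$. For $1\le k\le n$,
\[
\nu(H_n\ge k)=\sum_{L\ge k}m_L(n+L-2k+1)\le Cnk^{-1-\gamma},
\]
and the sum is asymptotic to $\gamma nk^{-1-\gamma}$ when $k\to\infty$ and $k=o(n)$. Thus $b_n=n^{1/(1+\gamma)}$ satisfies both assumptions of Theorem \ref{thm:long} b). The same estimates, inserted in the characteristic function of $I_1(H_n)/b_n$, show that it converges to a $(1+\gamma)$-stable law. The error $\bar l_n-l$ has order $n^{-\gamma/(1+\gamma)}$ and a stable limit.

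Next, $(p_t)_{t\ge0}$ is log-convex and not summable, so it is the renewal sequence of a recurrent Markov chain \cite{kingman}. As in \cite{rs}, let $A$ be the set of renewal times under the invariant path measure. Then $\|H_n\|^2$ has order $n^{2-\gamma}$, and the Markov property gives
\[
\int H_n^3\dd\nu\le6n\Big(\sum_{t=0}^{n}p_t\Big)^2=o\big(\|H_n\|^3\big).
\]
We apply Theorem \ref{thm:long} with $b_n=\|H_n\|$. The error has order $n^{-\gamma/2}$ and a Gaussian limit.

Finally, the Gaussian sequence with covariance $2p_t$ has the same $c_+$. By Theorem \ref{thm:short} its error has order $n^{-1/2}$.

So $c_+$ alone does not decide whether the rate is $\sqrt n$. The first two processes even have the same two-dimensional distributions, and hence the same $\var F_n$. Once \eqref{eq:S} fails, no pairwise measure of dependence determines the rate, and a quantity such as the error profile is unavoidable.
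\end{ex}

\section{Estimation for mixture models}\label{s:mix}

Let $\Lambda$ be a random parameter, and suppose that given $\Lambda$ the sequence $X$ is stationary, symmetric and infinitely divisible. This covers stationary Gaussian models with a random scale or a random covariance function. Such a mixture is in general neither ergodic nor infinitely divisible. The natural targets of its time averages are the measures of the conditional law, which we mark by the index $\Lambda$.

\begin{prp}[The rate $\sqrt n$ for mixtures]
For a mixture as above, $\sqrt n(\bar l_n-l_\Lambda)$ is bounded in probability if and only if the conditional codifferences satisfy \eqref{eq:S} almost surely. In this case the errors in Theorem \ref{thm:short} b), centred at the conditional values, converge jointly to a Gaussian mixture. Its random covariance is given by \eqref{eq:bartlett} applied to the conditional law.
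\end{prp}
\begin{proof}
If \eqref{eq:S} holds almost surely, apply Theorem \ref{thm:short} conditionally and use dominated convergence. For the converse let
\[
q(\Lambda)\coloneqq\lim_{M\to\infty}\liminf_{n\to\infty}\pr\big(\sqrt n\,|\bar l_n-l_\Lambda|>M\bigm|\Lambda\big).
\]
By Fatou's lemma $\E[q(\Lambda)]\le\liminf_n\pr(\sqrt n|\bar l_n-l_\Lambda|>M)$ for every $M$. Boundedness in probability thus gives $q(\Lambda)=0$ almost surely. This is condition c) of Theorem \ref{thm:short} for the conditional law.
\end{proof}

\begin{ex}[Random scale and random relaxation time]
Given $(S,\varrho)$ with $S>0$ and $|\varrho|<1$, let $X$ be centred Gaussian with covariance $S\varrho^{|t|}$. Then $\sqrt n(\bar l_n-S)$ converges to a Gaussian mixture with variance $4\sum_t\big(\cosh(S\varrho^{|t|})-1\big)$. No assumption on the tail of $S$ or on the mass of $\varrho$ near $\pm1$ is needed.
\end{ex}

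\section{Conclusions}

For stationary symmetric infinitely divisible sequences the codifferences determine whether they can all be estimated from one trajectory at the usual rate. The amplitude memory $c_+-c_-$ must be summable, the signed memory $s$ must be square summable, and nothing else is required. For mixtures the same condition applies to the conditional laws. When the codifferences decay too slowly, the error at lag zero is governed by how much of the sample single jumps disturb, together with a truncated matrix of symmetric codifferences. These two quantities give its order and decide whether its limit is Gaussian. All our results are for discrete time and a fixed $\theta$, and we do not describe the limit laws when the codifferences fail to tend to zero.

\appendix
\section{Cumulants of the leading term}\label{app:cum}

\begin{proof}[Proof of Prop.~\ref{prp:cum}]
We replace $\nu$ by its restriction to $\{H\le b\}$ and drop the index $b$. Up to an additive constant $2W=\sum_tU_t^2+\mathcal J$, where $\mathcal J=\int j\dd\eta$ and $j(x)=\sum_t(1-\cos x_t)^2$. Note that $|\sin x|^2+j=2H$.

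The vector $[U,\mathcal J]$ is infinitely divisible with bounded jumps, so it has all moments, and $U$ is centred. For $p+q\ge2$ the joint cumulants of $p$ coordinates of $U$ and $q$ copies of $\mathcal J$ form the tensor $\int j^q(\sin x)^{\otimes p}\dd\nu$, to which $R$ is added if $(p,q)=(2,0)$. By symmetry this tensor vanishes for odd $p$.

The Leonov--Shiryaev formula \cite{ls} expresses the joint cumulant of $r$ products as a sum over those partitions of their factors which connect all the products. Each partition contributes the product of the joint cumulants of its blocks. Here each product is $U_tU_t$, summed over $t$, or $\mathcal J$. Let $r\ge2$ and regard the blocks as vertices. A product $U_tU_t$ split between two blocks is an edge. If a product lies inside one block, its two possible forms add up to the weight $|\sin x|^2+j=2H$. By connectedness no block consists of just one whole product, so $R$ occurs only in blocks made of the ends of two edges.

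Hence $\kappa_r(W)$ is a finite sum, with positive combinatorial coefficients, over connected multigraphs without loops. Vertex $i$ has an even degree $p_i$ and an integer weight $q_i\ge0$, and $\sum_i(q_i+p_i/2)=r$. The value of a graph is the contraction along its edges of the tensors $T_{p_i,q_i}$, where
\[
T_{2,0}=\Sigma,\qquad T_{p,q}=\int H^q(\sin x)^{\otimes p}\dd\nu\quad\text{otherwise}.
\]

For $r=3$ the only graphs are a single vertex, a double edge with one vertex of weight 1, and a triangle. Counting the partitions gives
\[
\kappa_3(W)=\int H^3\dd\nu+3\int H\,\langle\sin x,\Sigma\sin x\rangle\dd\nu+\tr\Sigma^3.
\]
The middle term is non-negative, which proves the first inequality.

For general $r\ge3$ the graph with one vertex has the value $\int H^r\dd\nu\le b^{r-2}\sigma^2$. In a graph with $m\ge2$ vertices all degrees are at least 2, so $m\le r$. We have $|\langle\sin x,\sin y\rangle|\le2b$ and
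\[
\iint\langle\sin x,\sin y\rangle^2\,\nu(\mathrm dx)\nu(\mathrm dy)=\|\Sigma-R\|^2\le\|\Sigma\|^2.
\]
For even $p\ge2$ and $(p,q)\neq(2,0)$ it follows that
\[
\|T_{p,q}\|^2=\iint H(x)^qH(y)^q\langle\sin x,\sin y\rangle^p\,\nu(\mathrm dx)\nu(\mathrm dy)\le(2b)^{2q+p-2}\|\Sigma\|^2.
\]
The final bound is also true for $T_{2,0}$. By the Cauchy--Schwarz inequality, the contraction of two tensors along all their common indices has norm at most the product of their norms. Merging the vertices one at a time, we bound the absolute value of the graph by $(2b)^{r-m}\|\Sigma\|^m$. As $\|\Sigma\|\le\sqrt2\sigma$, this is sufficient when $m<r$. For $m=r$ the graph is a cycle with all weights zero, and its value is $\tr\Sigma^r\le\|\Sigma\|_{\op}\|\Sigma\|^{r-1}$. This proves the second inequality. The bound on the $L^4$ norm follows from $\E[W^4]=3\sigma^4+\kappa_4(W)$.
\end{proof}

\end{document}
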